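# The Smoothed Relaxation Path of an Arbitrary Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxation path of a maximum entropy problem, and more generally the $\ell_1$ regularization path of a convex loss, consists of segments on which the set of binding constraints is fixed. The number of segments is small in experiments, although it can be exponential even for the Lasso. Smoothed analysis has explained this gap for the Lasso, whose path is piecewise linear. We determine the smoothed complexity of the path over the class of all differentiable convex losses. Let an $n\times d$ feature matrix of norm at most one, with $d\le n$, be perturbed by independent Gaussian noise of variance $\sigma^2/n$. We show that the expected number of change points is $O(d\sqrt n/\sigma)$ for each doubling of a natural path parameter, with a constant that does not depend on the loss. We then construct losses which show that this bound is tight, up to a constant factor, simultaneously in $n$, $d$, $\sigma$ and the number of doublings. For $d>n$ the upper bound grows only logarithmically in $d$. We deduce polynomial bounds for logistic regression and for maximum entropy with general features.

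## 1. Introduction

Our subject is the family of solutions, as $\nu$ varies, of the relaxed maximum entropy problem with general features,

$$\min_{p\in\Delta}\ \sum_{i=1}^n p_i\log\frac{p_i}{u_i}\qquad\text{s.t.}\qquad \|X^\top(p-q)\|_\infty\le 1/\nu . \tag{1}$$

Here $\Delta$ is the probability simplex, $u>0$ and $q$ are the prior and observed distributions, and the $d$ columns of $X$ are features. The dual of (1) is

$$\min_{\alpha\in\mathbb R^d}\ F(X\alpha)+\frac1\nu\|\alpha\|_1 , \tag{2}$$

with $F(z)=\log\sum_i u_ie^{z_i}-q\cdot z$. Other convex functions $F$ give the Lasso, sparse logistic regression and many related estimators.

The solutions of (2) form the *relaxation path*. A homotopy method follows this path and updates its active set at each *change point*, where the set of binding constraints changes. The number of change points therefore governs the cost of tracking. It also bounds the number of supports among which model selection has to choose.

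Dubiner, Gavish and Singer (2013) studied (1) for $X=I$. They proved that the path has at most $n^2$ segments, and observed a nearly linear number in experiments. Problem (1) with general features was studied by Dudík, Phillips and Schapire (2007). Tracking algorithms exist both for piecewise linear paths (Osborne et al., 2000; Efron et al., 2004; Rosset and Zhu, 2007) and for curved ones (Park and Hastie, 2007; Zhou and Wu, 2014). In the worst case the path is exponentially long, as shown for support vector machines by Gärtner et al. (2012) and for the Lasso by Mairal and Yu (2012).

Li and Singer (2018) applied the smoothed analysis of Spielman and Teng (2004) to the Lasso. In their model $d\le n$, and $X$ is a matrix of norm at most one plus independent $N(0,\sigma^2/n)$ entries. They showed that the entire path has $O(n^{1.1}(d/\delta\sigma)^6)$ segments with probability $1-\delta$. Sharma (2026) improved this to $O(nd^{5/2}\sigma^{-2}\log(nd/\sigma))$ in expectation. Both results concern the square loss. We know of no earlier polynomial bound for (1) or for logistic regression. For a general loss a sign pattern can recur along the path, so even the bound $3^d$ is unavailable.

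In this paper we show that convexity suffices for a polynomial bound, and we find the sharp bound. Index the path by $t=\nu\|\alpha\|_1$, and let $N(t_0,t_1)$ be the number of change points with $t_0<t<t_1$. In the model of Li and Singer, for $\sigma$ below an absolute constant and $t_1\ge16t_0$, we prove that

$$\sup\ \mathbb E\,N(t_0,t_1)\;=\;\Theta\!\left(\frac{d\sqrt n}{\sigma}\,\log\frac{t_1}{t_0}\right).$$

The supremum is over all unperturbed matrices and all differentiable convex $F$. The loss need not be separable, and no curvature or Lipschitz constant appears. For a polynomial range of $\nu$, the upper bound improves the bounds quoted above even for the Lasso.

Several ingredients have precedents. Conditioning on the solution with some columns removed is used by Li and Singer and by Sharma, who also uses a Gaussian zero-crossing formula. Discretizing the path, and conditioning on the affine hull of the active vectors, go back to Spielman and Teng; see also Dadush and Huiberts (2020). Huiberts et al. (2023) and Bach and Huiberts (2025) measure the progress of the simplex method through products of multipliers and slacks. We add an integration by parts along transformations of $X$ that fix the fitted vector, which removes the loss from the calculation. For the lower bound we use a random lattice to split each kink of a Lasso path into many change points.

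The rest of the paper is organized as follows. Sec. 2 characterizes the solution and defines the smoothed model. Sec. 3 describes the geometry of a change point and proves the upper bound, Theorem 7. Sec. 4 proves the matching lower bound, Theorem 10. Sec. 5 applies the results to maximum entropy models, and also bounds the entire path of (1) when only the observed moments are random. Sec. 6 discusses extensions.

## 2. The Relaxation Path: Basic Properties

### 2.1 Notation

The columns of $X\in\mathbb R^{n\times d}$ are $x_1,\dots,x_d$, where $d\ge2$, and $X_S$ is the submatrix with columns in $S$. An unmarked norm is the Euclidean or operator norm. We set

$$k=\min(n,d),\qquad \ell=\log(ed/k),$$

so that $\ell=1$ when $d\le n$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The capping function is $\theta(x)=\max\{-1,\min\{1,x\}\}$.

A *loss* is a differentiable convex function $F:\mathbb R^n\to\mathbb R$ with $\nabla F(0)\ne0$. The last condition only excludes the case in which the path is identically zero. We assume that $x_j\cdot\nabla F(0)\neq0$ for every $j$, which holds almost surely in the smoothed model.

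### 2.2 General Solution Characterization

For $t>0$ consider the problem

$$\min_\alpha\ F(X\alpha)+\frac{\|\alpha\|_1^2}{2t}. \tag{3}$$

With a vector $\alpha$ we associate $r=-\nabla F(X\alpha)$, $\tau=\|\alpha\|_1$ and $\lambda=\tau/t$.

**Lemma 1.** *Problem (3) has a minimizer, and $\alpha$ is a minimizer if and only if*

$$|x_j\cdot r|\le\lambda\ \text{ for all } j,\qquad x_j\cdot r=\lambda\operatorname{sign}\alpha_j\ \text{ whenever }\alpha_j\ne0 . \tag{4}$$

*The quantities $r,\tau,\lambda$ are the same for all minimizers. They are nonzero and continuous in $t$.*

**Proof.** Since $F$ has an affine minorant, the objective is coercive, locally uniformly in $t$. Condition (4) says that zero is a subgradient.

On the segment between two minimizers both terms of the objective must be affine. For the second term this forces $\tau$ to be constant. For the first, the tangent plane of $F$ at one end supports $F$ at the other, so the gradients agree. Continuity follows because limit points of minimizers are minimizers and $\nabla F$ is continuous.

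Finally, $\alpha=0$ would give $\lambda=0$ and $X^\top\nabla F(0)=0$. Hence $\tau,\lambda>0$, and $r\neq 0$ by (4). ∎

Condition (4) is also the optimality condition of (2) with $\nu=1/\lambda$. The solutions of (3) are therefore exactly the nonzero solutions of (2), indexed by $t=\nu\|\alpha\|_1$. For problem (1) we have $r=q-p$.

Define the *pattern* $s(t)\in\{-1,0,1\}^d$ by $s_j=\pm1$ if $x_j\cdot r=\pm\lambda$, and $s_j=0$ otherwise. A *change point* is a value of $t$ at which $s$ is not locally constant. We write $N(t_0,t_1)$ for the number of change points in $(t_0,t_1)$.

Let $r^j(t)$ and $\lambda^j(t)$ refer to problem (3) with column $j$ removed, and put

$$c_j(t)=x_j\cdot r^j(t)/\lambda^j(t).$$

**Lemma 2.** *If $|c_j|\le1$, then $(r,\lambda)=(r^j,\lambda^j)$. If $|c_j|>1$, then every minimizer has $\operatorname{sign}\alpha_j=\operatorname{sign}c_j$. In both cases $x_j\cdot r/\lambda=\theta(c_j)$.*

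**Proof.** Pad a minimizer of the reduced problem with $\alpha_j=0$. If $|c_j|\le1$, the padded vector satisfies (4). If $c_j>1$, raising $\alpha_j$ from zero decreases the objective at rate $\lambda^j(c_j-1)$. The minimum of the objective over the other coordinates is convex in $\alpha_j$, so all its minimizers are positive. The case $c_j<-1$ is symmetric. ∎

### 2.3 The Smoothed Model

The loss is fixed first, and then

$$X=\bar X+\frac{\sigma}{\sqrt n}\,G,\qquad 0<\sigma\le1,\qquad \|\bar X_S\|\le1\ \text{ whenever }|S|\le k . \tag{5}$$

The entries of $G$ are independent standard normal variables, and its columns are denoted by $g_j$. For $d\le n$ this is the model of Li and Singer (2018).

We use two consequences of the noise.

- Almost surely, no $n+1$ of the vectors $\pm x_j$ with distinct indices lie on one affine hyperplane. Hence every pattern has at most $k$ nonzero entries.
- The vector $r^j(t)/\lambda^j(t)$ is independent of $x_j$. For fixed $t$ we therefore have $|c_j(t)|\ne1$ almost surely. By Lemma 2, $s(t)=\operatorname{sign}\alpha$ for every minimizer, and $t$ is not a change point.

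The next lemma reduces the counting of change points to a comparison of two nearby values of $t$.

**Lemma 3.** *Let $K$ be continuous, and suppose that $\Pr[s(t)\ne s(te^\epsilon)]\le K(t)\epsilon+O(\epsilon^2)$ uniformly on $[t_0,t_1]$. Then $\mathbb E N(t_0,t_1)\le\int_{t_0}^{t_1}K(t)\,dt/t$.*

**Proof.** Fix all columns except $x_j$. The maximum and minimum of $c_j$ over a compact interval are positively homogeneous functions of $x_j$. Each therefore equals $\pm1$ with probability zero. Taking all intervals with rational endpoints, we find that almost surely no $c_j$ has a local extremum of value $\pm1$.

At a change point, $|c_j|=1$ for some $j$. Every neighborhood of that point then contains an interval on which $|c_j|>1$ and another on which $|c_j|<1$. Any sufficiently fine grid has two consecutive points in this neighborhood with different patterns.

Divide $[\log t_0,\log t_1]$ into $m$ equal steps, and let $N_m$ count the steps whose endpoints have different patterns. Using disjoint neighborhoods of distinct change points gives $N\le\liminf N_m$. The claim follows from Fatou's lemma. ∎

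## 3. Geometry of the Relaxation Path

A solution can be close to changing its pattern in two ways: an active coefficient can be small, or an inactive constraint can be nearly binding. We measure these by the smallest *weight* and the smallest *slack*,

$$\omega=\min_{j:\,\alpha_j\ne0}\frac{|\alpha_j|}{\tau},\qquad \gamma=\min_{j:\,s_j=0}\Big(1-\frac{|x_j\cdot r|}{\lambda}\Big).$$

We set $\gamma=1$ if all constraints are binding. The following deterministic lemma is the reason for choosing the parameter $t$.

**Lemma 4.** *Let $\alpha$ and $\alpha'$ be minimizers at $t$ and $t'=te^\epsilon$, where $0<\epsilon\le1$. Then $\tau'\ge\tau$, $\lambda'\le\lambda$, and*

$$(X\alpha'-X\alpha)\cdot(r-r')\le(\tau'-\tau)(\lambda-\lambda')\le\epsilon^2\tau\lambda' . \tag{6}$$

*If moreover $s=\operatorname{sign}\alpha$, $s'=\operatorname{sign}\alpha'$ and $s\ne s'$, then $\min(\omega\gamma',\,\omega'\gamma)\le\epsilon^2$.*

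**Proof.** By (4), $X\alpha\cdot r=\tau\lambda$ and $X\alpha'\cdot r'=\tau'\lambda'$. Expanding gives

$$
\begin{aligned}
(\tau'-\tau)(\lambda-\lambda')={}&(X\alpha'-X\alpha)\cdot(r-r')\\
&+\sum_j\big(\lambda'|\alpha_j|-\alpha_j\,x_j\cdot r'\big)+\sum_j\big(\lambda|\alpha'_j|-\alpha'_j\,x_j\cdot r\big).
\end{aligned}
$$

The first term on the right is nonnegative by convexity, and every summand is nonnegative by (4). This proves the first inequality in (6).

It also shows that $a=\log(\tau'/\tau)$ and $b=\log(\lambda/\lambda')$ satisfy $ab\ge0$. Since $a+b=\epsilon$, both are nonnegative, and

$$(e^a-1)(e^b-1)\le ab\,e^\epsilon\le\epsilon^2 .$$

This is the second inequality in (6).

Now let $s_j\ne s'_j$. If $s_j\ne0$, the $j$th term of the first sum is at least $\tau\lambda'\omega\gamma'$. If $s_j=0$, the $j$th term of the second sum is at least $\tau'\lambda\,\omega'\gamma\ge\tau\lambda'\omega'\gamma$. ∎

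It remains to show that $\gamma$ and $\omega$ are rarely small at a fixed $t$. Put

$$M=\sqrt n/\sigma,\qquad H=M\sqrt{k\ell}+k\ell .$$

Replacing $X$ by $MX$ and $F(z)$ by $F(z/M)$ leaves (3) unchanged. For the rest of this section we therefore write $X=A+G$, where $\|A_S\|\le M$ for $|S|\le k$. The columns of $A$ are denoted by $a_j$.

### 3.1 Small Slacks

**Lemma 5.** *For every loss, every $t$ and $0<\delta\le1/2$,*

$$\Pr[\gamma\le\delta]\le CH\delta+CdM^2\delta^2 .$$

**Proof.** Fix $j$ and condition on the other columns. Let

$$v=\frac{r^j}{\|r^j\|},\qquad h=\frac{\lambda^j}{\|r^j\|},\qquad m_j=a_j\cdot v,\qquad \xi_j=g_j\cdot v,\qquad \zeta=m_j+\xi_j .$$

The variable $\xi_j$ is standard normal. By Lemma 2, the event $E_j=\{s_j=0\}$ equals $\{|\zeta|<h\}$. On this event $v=r/\|r\|$, and the slack of constraint $j$ is $1-|\zeta|/h$.

Rescaling the variable of integration gives

$$\Pr\big[|\zeta|<(1-\delta)h\big]=\mathbb E\Big[1_{E_j}\,(1-\delta)\exp\big(\delta\zeta\xi_j-\delta^2\zeta^2/2\big)\Big].$$

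We apply $e^x\ge1+x$ and use that $1-\zeta\xi_j$ has mean zero. The probability that $E_j$ holds with slack at most $\delta$ is then at most

$$\delta\,\mathbb E\big[1_{E_j}(1-\zeta\xi_j)\big]+CM^2\delta^2=\delta\,\mathbb E\big[1_{E_j^c}(\xi_j^2-1+m_j\xi_j)\big]+CM^2\delta^2 . \tag{7}$$

We now remove the conditioning and sum over $j$. At most $k$ of the events $E_j^c$ occur. With $T=2\log(d/k)$, it follows that

$$\mathbb E\sum_j1_{E_j^c}\,\xi_j^2\le kT+\sum_j\mathbb E(\xi_j^2-T)_+\le kT+4de^{-T/2}\le4k\ell .$$

Call $j$ *large* if $|m_j|>M/\sqrt k$. By the last display and Cauchy–Schwarz, the indices that are not large contribute at most $2M\sqrt{k\ell}$ to $\mathbb E\sum_j1_{E_j^c}m_j\xi_j$.

For the large indices, let $P_j$ be the conditional probability of $E_j$ given the other columns. The conditional mean of $1_{E_j^c}\xi_j$ is a covariance, so its absolute value is at most $\sqrt{P_j(1-P_j)}$. The large indices therefore contribute at most

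$$\Big(\mathbb E\sum_{j\text{ large}}1_{E_j}m_j^2\Big)^{1/2}\Big(\mathbb E\sum_j1_{E_j^c}\Big)^{1/2}.$$

On $E_j$ we have $m_j=a_j\cdot r/\|r\|$, with the same unit vector for every $j$. The bound on $\|A_S\|$ implies that fewer than $k$ such indices are large, and that their squares $m_j^2$ sum to at most $M^2$. The contribution is thus at most $M\sqrt k$. Summing (7) proves the lemma. ∎

### 3.2 Small Weights

Differentiating a weight with respect to $X$ would bring in the Hessian of $F$, which we do not control. We avoid this by moving the signed active columns only within their own affine hull. Such a motion changes the weights, but it fixes the fitted vector $X\alpha$.

**Lemma 6.** *For every strongly convex loss, every $t$ and $0<\delta\le1/(8k)$,*

$$\Pr[\omega\le\delta]\le CkH\delta .$$

**Proof.** Fix a nonzero sign vector $s$ whose support $S$ has size $m\le k$. Let $Y$ be the $n\times m$ matrix with columns $s_jx_j$, $j\in S$. It has full column rank almost surely, so the problem

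$$\min_{a\in\mathbb R^m}\ F(Ya)+\frac{(\mathbf 1\cdot a)^2}{2t}$$

has a unique minimizer $a=a(Y)$. No sign constraint is imposed on $a$.

Let $\chi$ be the indicator of the event that $\mathbf 1\cdot a>0$ and $|x_j\cdot\nabla F(Ya)|\le(\mathbf 1\cdot a)/t$ for all $j\notin S$. When $\chi=1$, set $w=a/(\mathbf 1\cdot a)$. By Lemma 1, up to a null set,

$$\{s(t)=s\}=\{\chi=1,\ w>0\}, \tag{8}$$

and on this event $\omega=\min_iw_i$.

If $T$ is invertible and $\mathbf 1^\top T=\mathbf 1^\top$, then $a(YT)=T^{-1}a(Y)$. Replacing $Y$ by $YT$ thus leaves $\chi$ unchanged and replaces $w$ by $T^{-1}w$.

*Integration by parts.* Let $Q$ be a constant matrix with $\mathbf 1^\top Q=0$. Let $\psi$ be a $C^1$ function whose restriction to the hyperplane $\mathbf 1\cdot w=1$ has compact support. Write $\rho$ for the Gaussian density of $Y$. The change of variables $Y\mapsto Ye^{\epsilon Q}$ gives

$$\mathbb E\big[\chi\,\psi(e^{-\epsilon Q}w)\big]=\mathbb E\Big[\chi\,\psi(w)\,e^{-\epsilon n\operatorname{tr}Q}\,\frac{\rho(Ye^{-\epsilon Q})}{\rho(Y)}\Big].$$

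We may differentiate at $\epsilon=0$ by dominated convergence. With $R=(Y-\mathbb EY)^\top Y-nI$, the result is

$$-\mathbb E[\chi\,\nabla\psi(w)\cdot Qw]=\mathbb E[\chi\,\psi(w)\operatorname{tr}(RQ)].$$

This identity is linear in the product $\psi Q$. Expanding in a basis, we extend it to any $C^1$ matrix field $Q(w)$ that satisfies $\mathbf 1^\top Q(w)=0$ and has compact support on the hyperplane:

$$-\mathbb E\Big[\chi\sum_{i,l}w_l\,\partial_iQ_{il}(w)\Big]=\mathbb E\big[\chi\operatorname{tr}(RQ(w))\big]. \tag{9}$$

*Choice of the field.* Let $\Psi:\mathbb R^m\to[0,1]$ be a $C^1$ function that vanishes unless all coordinates exceed some positive number. Take

$$Q(w)=\Psi(w)\,b(w)\,v(w)^\top,\qquad b(w)=\frac{\mathbf 1\cdot w}{m}\,\mathbf 1-w,\qquad v(w)=\frac{w}{\|w\|^2}.$$

Then $\mathbf 1\cdot b=0$, $\operatorname{div}b=1-m$ and $\|b\|\,\|v\|\le1$. Also $v\cdot w=1$, so $\sum_lw_l\partial_iv_l=-v_i$. The double sum in (9) therefore equals $b\cdot\nabla\Psi+\Psi\,(1-m-b\cdot v)$. Since $|\operatorname{tr}(Rbv^\top)|\le\|R\|$, we obtain

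$$\mathbb E[\chi\,b\cdot\nabla\Psi]\le\mathbb E\big[\chi\,\Psi\,(m+\|R\|)\big]. \tag{10}$$

On the positive orthant define $\mu(w)=(\sum_iw_i^{-m})^{-1/m}$, so that $\mu\le\min_iw_i$. By homogeneity, $w\cdot\nabla\mu=\mu$. By the power mean inequality,

$$\sum_i\partial_i\mu=\sum_i(\mu/w_i)^{m+1}\ge m^{-1/m}\ge\tfrac12 .$$

On the hyperplane, therefore, $b\cdot\nabla\mu\ge\frac1{2m}-\mu$. This is at least $\frac1{4k}$ when $\mu\le2\delta$.

Let $0<\delta'<\delta$. Choose a nondecreasing $C^1$ function $\eta$ with values in $[0,1]$ that vanishes near zero, is constant on $[2\delta,\infty)$, and has $\eta'\ge1/(2\delta)$ on $[\delta',\delta]$. Set $\Psi=\eta(\mu)$ on the positive orthant and $\Psi=0$ elsewhere. Then on the hyperplane

$$b\cdot\nabla\Psi\ge\frac{1}{8k\delta}\,1\{w>0,\ \delta'\le\mu\le\delta\}.$$

We insert this in (10), use (8), and let $\delta'\to0$. This gives

$$\Pr[s(t)=s,\ \omega\le\delta]\le8k\delta\ \mathbb E\big[1\{s(t)=s\}\,(k+\|R\|)\big].$$

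*Summation over patterns.* The events $\{s(t)=s\}$ are disjoint, and $\|R\|=\|G_S^\top X_S-nI\|$. Hence

$$\Pr[\omega\le\delta]\le8k\delta\Big(k+\mathbb E\max_{|S|=k}\|G_S^\top X_S-nI\|\Big).$$

For $n'\ge k$, the singular values of a standard Gaussian $n'\times k$ matrix lie within $\sqrt k+x$ of $\sqrt{n'}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to $G_S$, and to its projection on a fixed $k$-dimensional space containing the columns of $A_S$. With probability at least $1-4e^{-x^2/2}$,

$$\|G_S^\top A_S\|+\|G_S^\top G_S-nI\|\le M(2\sqrt k+x)+2\sqrt n(\sqrt k+x)+(\sqrt k+x)^2 .$$

There are at most $e^{k\ell}$ sets $S$ of size $k$, and $\sqrt n\le M$. A union bound and integration of the tail show that the expected maximum is at most $CH$. ∎

### 3.3 The Number of Change Points

**Theorem 7.** *In the smoothed model (5), for every loss and all $0<t_0<t_1$,*

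$$\mathbb E\,N(t_0,t_1)\le C\,\frac{k\ell\sqrt n}{\sigma}\,\log\frac{t_1}{t_0}.$$

*In particular, for $d\le n$ the bound is $C(d\sqrt n/\sigma)\log(t_1/t_0)$.*

**Proof.** First let $F$ be strongly convex, and let $\epsilon\le1/(8\sqrt k)$. Suppose that $s(t)\ne s(te^\epsilon)$. By Lemma 4, almost surely one of $\omega,\omega'$ is at most $\epsilon/\sqrt k$, or one of $\gamma,\gamma'$ is at most $\epsilon\sqrt k$. Lemmas 5 and 6 give

$$\Pr[s(t)\ne s(te^\epsilon)]\le C\sqrt k\,H\epsilon+CkdM^2\epsilon^2 . \tag{11}$$

For a general loss, apply (11) to $F(z)+\kappa\|z\|^2$ and let $\kappa\to0$. The minimizers of each reduced problem stay bounded, and their limit points are minimizers for $F$. Hence every $c_j$ converges at $t$ and at $te^\epsilon$. The limits differ from $\pm1$ almost surely, so both patterns eventually agree with those of $F$. Thus (11) holds for $F$.

Since $M\ge\sqrt k$, we have $\sqrt kH\le2k\ell M$. Lemma 3 completes the proof. ∎

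## 4. A Matching Lower Bound

We start from a Lasso instance whose path crosses many constraints at a shallow angle. We then replace the square loss by a fine polyhedral approximation. The gradient of the new loss moves in small jumps in random directions, and each shallow crossing becomes many crossings.

Let $2\le d\le n$. Our losses depend only on the first $d$ coordinates, so we discard the other rows of $X$. We also multiply $X$ by two, which can be absorbed in the loss. We then have the $d\times d$ matrix

$$X=B+\delta G,\qquad \delta=2\sigma/\sqrt n .$$

Let $m=\lceil d/2\rceil$ and $y=e_1+\dots+e_m$. The columns of $B$ are

$$b_i=e_i\quad(i\le m),\qquad b_j=e_{j-m}+e_j\quad(j>m).$$

The singular values of $B$ lie in $[1/2,2]$, so $\bar X=B/2$ is admissible in (5). We also have $By=y$ and $B^\top y=\mathbf 1$.

### 4.1 Shallow Kinks of a Lasso Path

Consider the loss $\frac12\|z-y\|^2$. In this subsection we index its path by $\lambda$. For $j>m$, let $\alpha^j(\lambda)$ be the solution with column $j$ removed, padded with a zero, and let $r^j(\lambda)$ be its residual.

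Call $\lambda\in(1/3,2/3)$ *regular for $j$* if the following conditions hold.

1. Every binding constraint of the reduced problem has a nonzero coefficient.
2. The vector $X\alpha^j$ lies in the ball $U=\{z:\|z-y/2\|<\sqrt m/5\}$.
3. The ratio $\|\alpha^j\|_1/\lambda$ lies in $(m/4,4m)$.

Regularity does not depend on $x_j$. At a regular $\lambda$, let $Y$ be the matrix of signed active columns and let $\mathcal L$ be their span. Define $h\in\mathcal L$ by $Y^\top h=\mathbf 1$. Writing $\perp$ for the component orthogonal to $\mathcal L$, we have

$$r^j(\lambda)=\lambda h+y^\perp .$$

A *kink* is a pair $(j,\lambda)$ such that $\lambda$ is regular for $j$, $x_j\cdot r^j(\lambda)=\lambda$, and $x_j\cdot h\ne1$. Its *gain* is

$$\frac{\|x_j^\perp\|\,\|h\|}{|1-x_j\cdot h|}.$$

There is at most one kink for each $j$ and each pattern of the reduced problem. At a kink, $\alpha^j(\lambda)$ solves the full Lasso, and $j$ is the only binding constraint with a zero coefficient. For invertible $X$, distinct kinks therefore occur at distinct values of $t$.

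**Lemma 8.** *There is an absolute constant $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, the expected sum of the gains of all kinks is at least $cd/\delta$.*

**Proof.** Fix $j$, the other columns, and a pattern of the reduced problem. The variable $D=1-x_j\cdot h$ is normal with standard deviation $\delta\|h\|$, and it is independent of $x_j^\perp$. Almost surely $y\notin\mathcal L$ and $x_j^\perp\cdot y\ne0$. The only possible kink is at $\lambda=(x_j^\perp\cdot y)/D$.

Condition on $x_j^\perp$ and change variables from $D$ to $\lambda$, so that $|dD|/|D|=d\lambda/\lambda$. Summing over patterns and over $j$, we find that the expected total gain is

$$\frac1\delta\int_{1/3}^{2/3}\mathbb E\sum_{j>m}1\{\lambda\text{ regular for }j\}\,\|x_j^\perp\|\,\varphi(Z_j)\,\frac{d\lambda}{\lambda}. \tag{12}$$

Here $\varphi$ is the standard normal density and

$$Z_j=\frac{x_j\cdot r^j(\lambda)-\lambda}{\delta\lambda\|h\|}-\frac{g_j\cdot h}{\|h\|}.$$

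Fix $\lambda$, and work on the event $\|G\|\le5\sqrt d$, which has probability at least $0.99$. Since $\delta\sqrt d\le2\sigma_0$, for small $\sigma_0$ the singular values of $X$ lie in $[1/4,3]$. In particular $\|x_j^\perp\|\ge1/4$.

Let $\bar\alpha=(1-\lambda)y$. Then

$$\|X^\top(y-X\bar\alpha)-\lambda\mathbf 1\|\le C\delta d ,$$

and $\mathbf 1$ is a subgradient of $\|\cdot\|_1$ at $\bar\alpha$. Let $\alpha$ and $r$ be the full Lasso solution and its residual. Strong convexity of the full and reduced objectives gives

$$\|\alpha-\bar\alpha\|\le C\delta d,\qquad\|\alpha^j-\bar\alpha\|\le C\delta d,\qquad\|X^\top r-\lambda\mathbf 1\|\le C\delta d . \tag{13}$$

For small $\sigma_0$, regularity conditions 2 and 3 follow. Condition 1 holds almost surely: if it failed at index $i$, then $x_i$ would have inner product $\pm\lambda$ with a residual that does not depend on $x_i$. Moreover $h\cdot X\alpha^j=\|\alpha^j\|_1$, so $\|h\|\ge c\sqrt d$.

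The residual of the reduced Lasso is the projection of the response on the convex set $\{r:|x_i\cdot r|\le\lambda\text{ for all }i\ne j\}$. The response $y$ gives $r^j$, and the response $y-\alpha_jx_j$ gives $r$. Hence $\|r^j-r\|\le3|\alpha_j|$. Since $\bar\alpha_j=0$ for $j>m$, (13) yields

$$\sum_{j>m}(x_j\cdot r^j-\lambda)^2\le C\delta^2d^2 .$$

The squares of the first terms of the $Z_j$ thus sum to at most $Cd$. Each second term is standard normal given the other columns. By Markov's inequality, with probability at least $1/2$ all the preceding bounds hold and $\sum_{j>m}Z_j^2\le Cd$.

There are at least $d/3$ indices $j>m$, so Jensen's inequality then gives $\sum_{j>m}\varphi(Z_j)\ge cd$. The expectation in (12) is therefore at least $cd$ for every $\lambda$. ∎

### 4.2 Splitting a Kink

Let $\Lambda$ be the lattice $\eta\mathbb Z^d$, shifted by a uniform point of $[0,\eta]^d$ and then multiplied by an independent uniformly random orthogonal matrix. The law of $\Lambda$ is invariant under all isometries. Define

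$$F_\Lambda(z)=\tfrac12\|z-y\|^2-\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(z,\Lambda)^2=\max_{v\in\Lambda}f_v(z),$$

where $f_v(z)=(v-y)\cdot z-\frac12\|v\|^2$. This function is convex and piecewise linear. Its subgradients at $z$ lie within $\eta\sqrt d$ of $z-y$.

**Lemma 9.** *Fix an invertible $X$ and a kink $(j,\lambda)$. Let $U'$ be an open neighborhood of $z^*=X\alpha^j(\lambda)$, and let $J$ be an open interval containing $t^*=\|\alpha^j(\lambda)\|_1/\lambda$. For all sufficiently small $\eta$ there is an integer $K=K(\Lambda)\ge0$ with the following properties.*

1. *Its mean is at least $2/\pi$ times the gain of the kink.*
2. *If losses $F_1,F_2,\dots$ converge pointwise to a finite convex function that equals $F_\Lambda$ on $U'$, then for all large $i$ the path of $F_i$ has at least $K$ change points in $J$.*

**Proof.** In this proof, constants in $O(\eta)$ may depend on $X$ and the kink, but not on $\Lambda$. Let $\hat h=h/\|h\|$, let $V=\mathcal L\cap h^\perp$, and let $P$ be the projection on $V^\perp$. Put

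$$a=a_1\hat h+x_j^\perp,\qquad a_1=(x_j\cdot h-1)/\|h\|,\qquad a_2=\|x_j^\perp\| .$$

The gain is $a_2/|a_1|$. For $r\in V^\perp$, with $\lambda_r=h\cdot r/\|h\|^2$, we have

$$Y^\top r=\lambda_r\mathbf 1,\qquad x_j\cdot r-\lambda_r=a\cdot r . \tag{14}$$

For $b\in V^\perp$ define $W(b)=\min_{z\in b+V}F_\Lambda(z)$. This function is convex, and it is locally a maximum of finitely many affine functions. We can write

$$W(b)=\tfrac12\|b-Py\|^2+\Phi(b),$$

where $\|\nabla\Phi\|\le\eta\sqrt d$ wherever the gradient exists. The law of $\Phi$ is invariant under isometries of $V^\perp$, because each of them extends to $\mathbb R^d$ by acting as the identity on $V$. In particular, $W$ is almost surely differentiable at all but a discrete set of points of the line $\mathbb R\hat h$.

Let $\mu^*=\hat h\cdot z^*$. The residual at the kink is $r^*=Py-\mu^*\hat h$, and $a\cdot r^*=0$ by (14). Consider the step function

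$$f(\mu)=-a\cdot\nabla W(\mu\hat h)=-a_1(\mu-\mu^*)-a\cdot\nabla\Phi(\mu\hat h).$$

Let $K$ be the number of jumps of $f$ that strictly cross zero. All of them occur within $O(\eta)$ of $\mu^*$.

*The mean of $K$.* Restrict $W$ to the plane spanned by $\hat h$ and $x_j^\perp$. Its gradient in this plane jumps across the edges of a polygonal subdivision, and each jump is normal to its edge. Weight each edge by its length times the size of its jump. By invariance, the expected weight per unit area is uniformly distributed over the angle $\vartheta\in[0,\pi)$ of the normal.

Averaging over lines parallel to $\hat h$, we find that the expected variation of $f$ per unit length is

$$\kappa\int_0^\pi|\cos\vartheta|\,|a_1\cos\vartheta+a_2\sin\vartheta|\,d\vartheta ,$$

where $\kappa$ is the same for all vectors $a$ in the plane. To find $\kappa$, take $a=\hat h$. The function $\hat h\cdot\nabla W(\mu\hat h)$ is nondecreasing and differs from $\mu$ by a bounded amount. Its expected variation per unit length is therefore one, and $\kappa=2/\pi$. For our vector $a$, pairing $\vartheta$ with $\pi-\vartheta$ shows that the integral is at least $a_2$.

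Let $K_x$ count the jumps of $f$ that strictly cross the level $x$. The function $f(\cdot+\mu)$ has the same law as $f-a_1\mu$, so $\mathbb EK_x$ does not depend on $x$. There is a fixed interval of length $(T-O(\eta))/|a_1|$ on which $0\le f\le T$. The integral $\int_0^TK_x\,dx$ is at least the variation of $f$ on that interval. Taking expectations and letting $T\to\infty$ gives

$$\mathbb EK\ge\frac2\pi\cdot\frac{a_2}{|a_1|}.$$

*From crossings to change points.* Suppose that $K\ge1$. Choose $\mu_0<\dots<\mu_K$ within $O(\eta)$ of $\mu^*$ such that $W$ is differentiable at each $\mu_l\hat h$ and the values $f(\mu_l)$ strictly alternate in sign. Fix one of these points, $\mu$.

The minimizers of $F_\Lambda$ on $\mu\hat h+V$ lie within $O(\eta)$ of $z^*$, so they form a compact subset of $U'$. By convexity they are also exactly the minimizers of $\lim F_i$ on this affine space.

Pointwise convergence of finite convex functions is locally uniform, and gradients along a convergent sequence of points approach the subdifferential of the limit (Rockafellar, 1970, Theorems 10.8 and 24.5). For large $i$, therefore, $F_i$ has a minimizer $z_i$ on $\mu\hat h+V$ within $O(\eta)$ of $z^*$. The vectors $\nabla F_i(z_i)$ are bounded and lie in $V^\perp$, and their limit points are subgradients of $W$ at $\mu\hat h$. Hence

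$$r_i:=-\nabla F_i(z_i)\longrightarrow-\nabla W(\mu\hat h)=r^*+O(\eta).$$

For small $\eta$, regularity implies that $z_i$ is a positive combination of the columns of $Y$, and that the inactive constraints of the reduced problem remain strict. By (14) and Lemma 1, the point $z_i$ lies on the path of $F_i$ with column $j$ removed. Its parameters are $\tau=\mu\|h\|$ and $t=\tau/\lambda_{r_i}\in J$.

At this point $c_j-1=a\cdot r_i/\lambda_{r_i}$, which is $O(\eta)$ and has the sign of $f(\mu)$ for large $i$. Since $\tau$ is nondecreasing in $t$, the $K+1$ values of $t$ occur in the same order as the $\mu_l$. By Lemma 2, $s_j$ alternates between $0$ and $1$ at these values and is locally constant at each. This gives $K$ distinct change points in $J$. ∎

### 4.3 Repeating the Construction at Many Scales

**Theorem 10.** *Let $2\le d\le n$, $0<\sigma\le\sigma_0$ and $t_1\ge16t_0>0$. There are a matrix $\bar X$ with $\|\bar X\|\le1$ and a real analytic loss such that, in model (5),*

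$$\mathbb E\,N(t_0,t_1)\ge c\,\frac{d\sqrt n}{\sigma}\,\log\frac{t_1}{t_0}.$$

**Proof.** Multiplying the loss by a constant rescales $t$, so we may assume that $t_0=m/4$. Let $R=100$, and let $I$ be the largest integer with $16R^{3(I-1)}\le t_1/t_0$. Then $I\ge c\log(t_1/t_0)$. For small $\eta$ define

$$\hat F(z)=\max_{v\in\Lambda\cap U}f_v(z),\qquad F_\infty(z)=\max_{0\le l<I}R^{l}\hat F(R^{-2l}z).$$

On any fixed compact subset of $U$ we have $\hat F=F_\Lambda$ once $\eta$ is small.

For $v,z\in U$, both $(y-v)\cdot z$ and $\|v\|^2/2$ lie in $[m/100,m/2]$. Fix $0\le l<I$ and $z\in U$, and write

$$R^{-l}F_\infty(R^{2l}z)=\max_{l',\,v}\Big[-R^{l-l'}(y-v)\cdot z-R^{l'-l}\,\|v\|^2/2\Big].$$

The terms with $l'=l$ are at least $-m$, and all other terms are at most $-m$. Hence $R^{-l}F_\infty(R^{2l}z)=\hat F(z)$ on $U$.

The function $F_\infty$ is the maximum of finitely many affine functions $g$. Put $F_i=\frac1i\log\sum_ge^{ig}$ for $i=1,2,\dots$. These functions are real analytic and convex, and they converge to $F_\infty$. They are losses because every $g$ decreases in the direction $y$.

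The path of $R^{-l}F_i(R^{2l}\,\cdot)$ at parameter $t$ has the same pattern as the path of $F_i$ at $R^{3l}t$. The $I$ intervals $R^{3l}(m/4,4m)$ are disjoint and lie in $(t_0,t_1)$. We apply Lemma 9 at each scale $l$ and to each kink, with disjoint intervals $J\subset(m/4,4m)$. For almost every $X$,

$$\liminf_{\eta\to0}\ \mathbb E_\Lambda\,\liminf_{i\to\infty}N_{F_i}(t_0,t_1)\ \ge\ \frac{2I}{\pi}\sum_{\text{kinks}}\text{gain}.$$

Take the expectation over $X$, and apply Fatou's lemma and Lemma 8. For some $\eta$ and $i$ we obtain $\mathbb E_\Lambda\mathbb E_XN_{F_i}(t_0,t_1)\ge cId/\delta$. Some fixed lattice attains at least this average, and the resulting loss does not depend on $G$. ∎

## 5. Application to Maximum Entropy Models

**Perturbed features.** For the usual losses, the range of $t$ can be replaced by an upper limit on $\nu$.

**Corollary 11.** *Suppose that $\nabla F$ is $L$-Lipschitz and that $D=F(0)-\inf F$ is finite. In model (5), the expected number of change points with $\nu\le\bar\nu$ is at most*

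$$C\,\frac{k\ell\sqrt n}{\sigma}\,\log\big(d+LD\bar\nu^2\big).$$

**Proof.** Comparison with $\alpha=0$ in (2) gives $\lambda\tau\le D$. Hence $t\le D\bar\nu^2$ on the part of the path in question. Theorem 7 bounds the change points with $t>t_0:=1/(Ld^4)$. We show that the remaining ones contribute at most $C\sqrt n/\sigma$.

Fix $j$, condition on the other columns, and put $\rho=\max_{i\ne j}\|x_i\|$. Consider the reduced problem at $t$ and $te^\epsilon$, where $\epsilon\le 1$, and drop the superscript $j$. Co-coercivity of $\nabla F$ and (6) give

$$\|r-r'\|^2\le L\,(X\alpha'-X\alpha)\cdot(r-r')\le L\epsilon^2t\lambda\lambda'\le4L\epsilon^2t\lambda'^2 .$$

Since $\lambda=\max_{i\ne j}|x_i\cdot r|$, we have $|\lambda-\lambda'|\le\rho\|r-r'\|$, and $v=r/\lambda$ has norm at least $1/\rho$. It follows that

$$\|v'-v\|\le\delta\|v\|,\qquad\text{where }\delta=4\epsilon\rho\sqrt{Lt}.$$

Let $\zeta=x_j\cdot v/\|v\|$, and let $x^\perp$ be the component of $x_j$ orthogonal to $v$. If $s_j\neq s_j'$, Lemma 2 shows that $|\zeta|$ is within $\delta\|x_j\|$ of $1/\|v\|$. For $\delta\le1/2$ this implies

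$$\big|\,|\zeta|-1/\|v\|\,\big|\le2\delta\,(\rho+\|x^\perp\|).$$

The variable $\zeta$ is independent of $x^\perp$ and has density at most $\sqrt n/\sigma$. Also $\mathbb E\|x_j\|^2\le2$. The conditional probability that $s_j\ne s_j'$ is thus at most $C\delta(\rho+1)\sqrt n/\sigma$. This bound is trivial when $\delta>1/2$.

Using $\mathbb E\rho^2\le2d$ and summing over $j$, we obtain

$$\Pr[s(t)\ne s(te^\epsilon)]\le C\epsilon\,d^2\sqrt{nLt}/\sigma .$$

Lemma 3 and monotone convergence give $\mathbb EN(0,t_0)\le C\sqrt n/\sigma$. ∎

For problem (1), the Hessian of $F$ is $\operatorname{diag}(p)-pp^\top$, so we may take $L=1$, and $D=D_{\mathrm{KL}}(q\|u)$. The observed distribution may have zero entries. For logistic regression, $L=1/4$ and $D=n\log2$.

**Perturbed moments.** In language models and graphical models the features are exact, $n$ may be exponentially large, and the noise lies in the observed moments. The entropy objective admits a direct bound in this setting, and it covers the entire path.

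Fix $X\in[0,1]^{n\times d}$ and let $\mathcal P=\{X^\top p:p\in\Delta\}$. Problem (1) depends on $q$ only through $b=X^\top q\in\mathcal P$. For $b\in\mathcal P$, let $N(b)$ be the number of values $\nu\in(0,\infty)$ at which the set of binding constraints is not locally constant.

**Theorem 12.** *Let the coordinates of $b$ be independent, with densities at most $1/\sigma$, where $0<\sigma\le1$. Let $D=\log(1/\min_iu_i)$. Then*

$$\mathbb E\big[N(b)\,1\{b\in\mathcal P\}\big]\le C\,\frac d\sigma\,\sqrt{(1+D)\log(d/\sigma)} .$$

For a uniform prior $D=\log n$, so the bound is nearly linear in the number of features and depends on the sample space only through $\sqrt{\log n}$.

**Proof.** Fix $j$. Let $b'$ and $\mathcal P'$ be obtained by deleting coordinate $j$, and condition on a value $b'\in\mathcal P'$. Let $p^j(\lambda)$ solve (1) without constraint $j$, at $\lambda=1/\nu$. Put $\psi_j(\lambda)=x_j\cdot p^j(\lambda)$.

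We first bound the variation of $\psi_j$ on $(0,1]$. Let $\tau(\lambda)$ be the $\ell_1$ norm of a solution of the reduced dual problem. The first inequality in (6) uses only the optimality conditions, so it holds for any two solutions of (2). Here its left side is the symmetrized relative entropy of the two primal solutions. Pinsker's inequality gives

$$\big(\psi_j(\lambda)-\psi_j(\lambda')\big)^2\le\big(\tau(\lambda')-\tau(\lambda)\big)(\lambda-\lambda').$$

Thus $\psi_j$ is continuous. By Cauchy–Schwarz, its variation on $[2^{-i},2^{1-i}]$ is at most $\sqrt{2^{-i}\tau_i}$, where $\tau_i=\tau(2^{-i})$.

Let $\rho$ be the largest radius of an $\ell_\infty$ ball about $b'$ that is contained in $\mathcal P'$. The log-partition function is at least $\max_{x\in\mathcal P'}\alpha\cdot x-D$. The reduced dual objective is therefore at least $\rho\|\alpha\|_1-D$. It vanishes at $\alpha=0$, so its optimal value lies in $[-D,0]$ and $\tau_i\le D/\rho$. Halving $\lambda$ lowers the optimal value by at least $\lambda\tau(\lambda)/2$, so $\sum_i2^{-i}\tau_i\le2D$.

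Let $I=\lceil\log_2(1/\rho)\rceil$. We use the bound on the sum for $i\le I$ and the bound on $\tau_i$ for $i>I$. The variation of $\psi_j$ on $(0,1]$ is then at most $\sqrt{2DI}+3\sqrt D$.

If $\rho<x$, then by convexity one of the points $b'\pm xd\,e_i$ lies outside $\mathcal P'$. Every line meets $\mathcal P'$ in an interval, so

$$\Pr[b'\in\mathcal P',\ \rho<x]\le2d^2x/\sigma .$$

Consequently $\mathbb E[I\,1\{b'\in\mathcal P'\}]\le C\log(d/\sigma)$.

In the full problem, constraint $j$ is slack when $|b_j-\psi_j(\lambda)|<\lambda$. By strict convexity it is binding, on the violated side, when $|b_j-\psi_j(\lambda)|>\lambda$. Every change point therefore solves $b_j=\psi_j(\lambda)\pm\lambda$ for some $j$ and some $\lambda\le1$.

By Banach's indicatrix theorem, the integral over levels of the number of times a continuous function takes each level equals its variation. Given $b'$, the expected number of solutions is thus at most

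$$\frac2\sigma\big(1+\sqrt{2DI}+3\sqrt D\big).$$

Averaging over $b'$ and summing over $j$ proves the theorem. ∎

## 6. Extensions

**Non-differentiable losses.** Let $F$ be finite and convex, and differentiable at the origin with nonzero gradient. The hinge loss is an example. Define $r(t)$ as the least-norm solution of the dual of (3),

$$\min_r\ F^*(-r)+\frac t2\|X^\top r\|_\infty^2 ,$$

and define the pattern using $\lambda=\|X^\top r\|_\infty$.

The Moreau envelope of $F$ is a loss in our sense. It adds $\kappa\|r\|^2/2$ to the dual objective, so as $\kappa\to0$ the full and reduced dual solutions converge to the least-norm ones. The identity $x_j\cdot r/\lambda=\theta(c_j)$ passes to the limit, and so does (11), as in the proof of Theorem 7. Hence the expected number of pattern changes along any fixed finite grid in $[t_0,t_1]$ obeys the bound of Theorem 7.

**Unpenalized coefficients.** An intercept, or any fixed matrix $Z$ of unpenalized features, replaces $F$ by $\min_\beta F(z+Z\beta)$. When the minimum is always attained, this function is again convex and differentiable. Theorem 7 then applies with the same constant.

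**Remaining questions.** Theorem 10 shows that the upper bound cannot be improved for the class of all convex losses when $d\le n$. A particular loss, such as the logistic or entropic one, may admit a smaller bound. We also do not know whether the factor $\ell$ is needed when $d$ is much larger than $n$. Finally, the theorems count changes of the active set. The numerical cost of following a curved segment between two change points requires a separate analysis.
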